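# A Short Proof that Finding Sparse Linear Explanations is $\mathsf{NP}^{\mathsf{PP}}$-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of a regression model can be explained by a sparse linear function that agrees with the model at the given instance, and whose level set through that instance contains mostly points with similar predictions. The main complexity theorem of Koriche, Lagniez and Tran [2025] states that deciding whether such an explanation exists is $\mathsf{NP}^{\mathsf{PP}}$-hard for neural networks. Their argument relies on the hardness of subset explanations, itself obtained by a chain of reductions from E-MAJSAT. We replace the whole route by a single reduction from E-MAJSAT, whose two directions follow from one averaging identity. The proof needs only the uniform distribution and models with values $\pm1$. It also closes a gap in the conference argument, which examines only explanations of a special form.

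## 1 INTRODUCTION

People affected by an automated prediction need explanations that are short enough to read and reliable enough to act upon. *Formal explainability* turns these requirements into mathematical conditions [Marques-Silva and Ignatiev, 2022]. For a classifier $f$ and an instance $\boldsymbol x$, a *probabilistic explanation* is a small set $S$ of features whose values make the prediction $f(\boldsymbol x)$ likely [Wäldchen et al., 2021, Izza et al., 2023]. With a budget of $k$ features, the problem is to

$$
\begin{array}{ll}\text{minimize} & \mathbb P_{\boldsymbol z}[f(\boldsymbol z)\ne f(\boldsymbol x)\mid \boldsymbol z_S=\boldsymbol x_S]\\ \text{subject to} & |S|\le k\end{array}\tag{P1}
$$

Koriche et al. [2025] carried this idea over to regression by replacing the set $S$ with a weight vector $\boldsymbol w$:

$$
\begin{array}{ll}\text{minimize} & \mathbb E_{\boldsymbol z}\big[\,|f(\boldsymbol z)-f(\boldsymbol x)| \;\big|\; \boldsymbol w\cdot\boldsymbol z=\boldsymbol w\cdot\boldsymbol x\big]\\ \text{subject to} & \boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x)\ \text{ and }\ \|\boldsymbol w\|_0\le k\end{array}\tag{P2}
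$$

Their Theorem 1 states that (P2) is $\mathsf{NP}^{\mathsf{PP}}$-hard for neural networks. It motivates the approximation methods in the rest of their paper, and it is the theorem we prove here.

Deriving it from the hardness of (P1) has two costs. That result has a long proof. Moreover, a hyperplane can select regions that are not subcubes, so a good weight vector need not yield a good subset. This raises a question: *can the hardness of (P2) be proved directly, without analyzing which regions a hyperplane can select?*

In Section 4, we show that it can. Each random bit of an E-MAJSAT instance is written as a product of $k+1$ input bits, so that no condition on $k$ inputs can bias it. The error of every sparse explanation is then an average, and a small average certifies a good assignment. In Section 5, we apply the same construction to several variants of the problem. These are not needed for the main proof.

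## 2 RELATED WORK

Littman et al. [1998] introduced E-MAJSAT, the canonical complete problem for $\mathsf{NP}^{\mathsf{PP}}$. Wäldchen et al. [2021] used it to prove that the decision version of (P1) is $\mathsf{NP}^{\mathsf{PP}}$-complete, even with a fixed threshold. In the preprint of that work [Wäldchen et al., 2019, Section 3.1], the hardness proof has three steps and two intermediate problems.

1. The existential variables are duplicated, the two copies receive opposite values in $\boldsymbol x$, and the output becomes a fair coin when the copies disagree. A good subset is then normalized and decoded into an assignment (Lemmas 3.4 and 3.6).
2. An auxiliary monotone function moves the probability threshold (Lemmas 3.8 and 3.9).
3. Each random variable becomes the parity of three copies, and extra clauses force all but two units of the budget to be spent elsewhere (Lemma 3.10).

Koriche et al. [2025] add a further reduction, from (P1) to (P2). They associate a weight vector with each subset and show that the two have equal error. Other weight vectors are not considered, and Appendix A gives a negative instance that this reduction maps to a positive one.

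The extended manuscript [Koriche et al., 2026] observes that hardness does not transfer automatically from subcubes to hyperplanes, and states the theorem for a quadratic loss. Corollary 1 covers that formulation. We could consult only the opening sections of the manuscript, not its hardness proof, so our detailed comparison is with the route described above.

Our construction borrows the duplicated variables, the fair coin and the use of parity from Wäldchen et al. Splitting a variable into $k+1$ copies to defeat a budget of $k$ appears in [Barceló et al., 2020] for deterministic sufficient reasons. Hiding a bit in a parity is the folklore XOR secret-sharing scheme. Our contribution is to combine these ideas so that a single identity holds for *every* event on $k$ coordinates. This removes the intermediate problems, the normalization step, the threshold gadget, the budget-forcing clauses, and the need to convert a hyperplane into a subset.

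**Notation.** Vectors are written in boldface, and $\boldsymbol 1$ is the all-ones vector. We write $\odot$ for the coordinate-wise product and $\|\boldsymbol w\|_0$ for the number of nonzero entries of $\boldsymbol w$. The uniform distribution on $\{\pm1\}^d$ is $\mathcal U$. Truth values are identified with signs, with $+1$ standing for true.

## 3 PROBLEM FORMULATION

We use the definitions of Koriche et al. [2025]. Given a model $f:\{\pm1\}^d\to[-1,+1]$ and an instance $\boldsymbol x\in\{\pm1\}^d$, call $\boldsymbol w\in\mathbb R^d$ a *linear explanation* if $\boldsymbol w\cdot\boldsymbol x=f(\boldsymbol x)$, and call it *$k$-sparse* if $\|\boldsymbol w\|_0\le k$. Its *precision error* under a distribution $\mathcal D$ is

$$
\mathsf P_{f,\boldsymbol x,\mathcal D}(\boldsymbol w)=\mathbb E_{\boldsymbol z\sim\mathcal D}\big[\,|f(\boldsymbol z)-f(\boldsymbol x)|\;\big|\;\boldsymbol w\cdot\boldsymbol z=\boldsymbol w\cdot\boldsymbol x\big].\tag{1}
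$$

All distributions used below give positive mass to $\boldsymbol x$, so (1) is always defined.

Models are given in the class $\mathcal N$ of feedforward networks with linear and ReLU units, whose weights and biases lie in $[-1,+1]$. Distributions are given by a closed-form expression that can be evaluated in polynomial time. The SPARSE LINEAR EXPLANATION (SLE) problem is the following.

**Instance:** A tuple $(f,\boldsymbol x,\mathcal D,k,\epsilon)$ with $f,\boldsymbol x,\mathcal D$ as above, an integer $k\ge1$, and a rational $\epsilon>0$.

**Question:** Is $\mathsf P_{f,\boldsymbol x,\mathcal D}(\boldsymbol w)\le\epsilon$ for some $k$-sparse linear explanation $\boldsymbol w$?

We reduce from E-MAJSAT, which in sign notation reads as follows.

**Instance:** A Boolean formula $\varphi:\{\pm1\}^n\times\{\pm1\}^m\to\{\pm1\}$.

**Question:** Is there an $\boldsymbol a\in\{\pm1\}^n$ with $\mu(\boldsymbol a)>0$, where

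$$
\mu(\boldsymbol a)=2^{-m}\sum_{\boldsymbol r\in\{\pm1\}^m}\varphi(\boldsymbol a,\boldsymbol r)\;?\tag{2}
$$

Thus $\mu(\boldsymbol a)>0$ means that a strict majority of the completions of $\boldsymbol a$ satisfy $\varphi$. By adding unused variables, we may assume $n,m\ge1$. The only external result we use is that *E-MAJSAT is $\mathsf{NP}^{\mathsf{PP}}$-complete under polynomial-time many-one reductions* [Littman et al., 1998].

## 4 PROBLEM COMPLEXITY

**Theorem 1.** SLE is $\mathsf{NP}^{\mathsf{PP}}$-hard for models in $\mathcal N$, even when $\mathcal D$ is uniform and $f$ takes only the values $\pm1$.

*Proof.* Let $\varphi$ be an instance of E-MAJSAT, and let $d=2n+(n+1)m$. Write the points of $\{\pm1\}^d$ as $\boldsymbol z=(\boldsymbol u,\boldsymbol v,\boldsymbol y_0,\dots,\boldsymbol y_n)$, with $\boldsymbol u,\boldsymbol v\in\{\pm1\}^n$ and $n+1$ *blocks* $\boldsymbol y_j\in\{\pm1\}^m$. Put $\boldsymbol r=\boldsymbol y_0\odot\cdots\odot\boldsymbol y_n$, and define

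$$
f(\boldsymbol z)=\begin{cases}\varphi(\boldsymbol u,\boldsymbol r)&\text{if }\boldsymbol u=\boldsymbol v,\\ r_1&\text{otherwise,}\end{cases}
$$

$$
\boldsymbol x=(\boldsymbol 1,-\boldsymbol 1,\boldsymbol 1,\dots,\boldsymbol 1),\qquad \mathcal D=\mathcal U,\qquad k=n,\qquad \epsilon=1-2^{-n-m}.
$$

The function $f$ has a circuit of size $O(|\varphi|+nm)$ over $\{\neg,\wedge\}$. On signs, $\neg s=-s$ and $s\wedge t=s-\mathrm{ReLU}(s-t)$. Replacing the gates one by one therefore gives a network in $\mathcal N$, and the instance is built in polynomial time.

Let $E$ be any nonempty event that depends on at most $n$ coordinates of $\boldsymbol z$. Some block $\boldsymbol y_j$ contains none of them. Fixing all coordinates outside this block determines $\boldsymbol u$, $\boldsymbol v$ and whether $E$ holds. It leaves $\boldsymbol r$ uniform, because $\boldsymbol y_j\mapsto\boldsymbol r$ is a bijection. So the mean of $f$ over $\boldsymbol y_j$ is $\mu(\boldsymbol u)$ if $\boldsymbol u=\boldsymbol v$, and $0$ otherwise. Since $f(\boldsymbol x)=1$, we have $|f(\boldsymbol z)-f(\boldsymbol x)|=1-f(\boldsymbol z)$, and hence

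$$
\mathbb E\big[\,|f(\boldsymbol z)-f(\boldsymbol x)|\;\big|\;E\big]=1-\sum_{\boldsymbol a\in\{\pm1\}^n}\mathbb P[\boldsymbol u=\boldsymbol v=\boldsymbol a\mid E]\;\mu(\boldsymbol a).\tag{3}
$$

Suppose that $\mu(\boldsymbol a)\le0$ for all $\boldsymbol a$. For every $n$-sparse $\boldsymbol w\in\mathbb R^d$, identity (3) applies to the event $\boldsymbol w\cdot\boldsymbol z=\boldsymbol w\cdot\boldsymbol x$ and gives $\mathsf P_{f,\boldsymbol x,\mathcal U}(\boldsymbol w)\ge1>\epsilon$.

Suppose instead that $\mu(\boldsymbol a)>0$ for some $\boldsymbol a$, so that $\mu(\boldsymbol a)\ge2^{-m}$ by (2). Define $\boldsymbol w$ by

$$
\boldsymbol w\cdot\boldsymbol z=\frac1n\Big(\sum_{i:\,a_i=1}u_i-\sum_{i:\,a_i=-1}v_i\Big).\tag{4}
$$

This vector is $n$-sparse, and $\boldsymbol w\cdot\boldsymbol x=1=f(\boldsymbol x)$. An average of signs equals $1$ exactly when all of them do. So the event $\boldsymbol w\cdot\boldsymbol z=1$ fixes one member of each pair $(u_i,v_i)$ to $a_i$ and leaves all other coordinates free. Given this event, $\boldsymbol u=\boldsymbol v$ has probability $2^{-n}$, and the common value can only be $\boldsymbol a$. By (3),

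$$
\mathsf P_{f,\boldsymbol x,\mathcal U}(\boldsymbol w)=1-2^{-n}\mu(\boldsymbol a)\le\epsilon.
$$

The SLE instance is therefore positive if and only if the E-MAJSAT instance is. $\square$

## 5 DEALING WITH VARIANTS

The negative case above uses nothing about $\boldsymbol w$ except the size of its support, while the positive case uses a very simple vector. The proof therefore tolerates several changes to the problem.

**Corollary 1.** Under the uniform distribution, SLE remains $\mathsf{NP}^{\mathsf{PP}}$-hard after any one of the following changes.

- (a) The threshold is fixed to any rational $\epsilon_0\in(0,1)$.
- (b) Explanations must also satisfy $\|\boldsymbol w\|_1\le1$.
- (c) The loss is $\frac14(f(\boldsymbol z)-f(\boldsymbol x))^2$, as in [Koriche et al., 2026], with or without an additional constant coordinate serving as an intercept.
- (d) Explanations are feature subsets, evaluated as in (P1).

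*Proof.* For (a), add unused random variables to $\varphi$ until $\epsilon\ge\epsilon_0$, and let $\lambda=\epsilon_0/\epsilon\in(0,1]$. One more linear unit replaces $f$ by $1-\lambda+\lambda f$. The new model lies in $\mathcal N$, takes values in $[-1,+1]$, and equals $1$ at $\boldsymbol x$. Every precision error is multiplied by $\lambda$.

For (b), the vector (4) has $\|\boldsymbol w\|_1=1$.

For (c), the quadratic loss on signs is half the absolute loss, so we use the threshold $\epsilon/2$. A constant coordinate ignored by $f$ does not affect the proof of (3), and it receives weight zero in (4).

For (d), the zero-one loss on signs is also half the absolute loss. Identity (3) applies to the event $\boldsymbol z_S=\boldsymbol x_S$ whenever $|S|\le n$. The event selected by (4) has this form, with $S$ the support of $\boldsymbol w$. $\square$

Part (d) recovers the hardness result of Wäldchen et al. [2021] when the threshold is part of the input. It does not recover their fixed-threshold statement for classifiers, since the rescaling in (a) uses real outputs.

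The experiments of Koriche et al. [2025] use neighborhood distributions, whose mass decays exponentially with the distance to $\boldsymbol x$. Equivalently, each coordinate of $\boldsymbol x$ is flipped independently with some probability $q\in(0,\frac12]$. Call this distribution $\mathcal D_{\boldsymbol x,q}$. It can be handled by adding blocks.

**Theorem 2.** For every fixed rational $q\in(0,\frac12]$, SLE is $\mathsf{NP}^{\mathsf{PP}}$-hard for models in $\mathcal N$ with $\mathcal D=\mathcal D_{\boldsymbol x,q}$.

*Proof.* Fix an integer $c$ with $2^{-c}\le q$, and put

$$
\rho=1-2q,\qquad \gamma=2^{-cn-m-1},\qquad L=2^c(cn+2m+1).
$$

Since $0\le\rho\le1-2^{-c}$, we have $m\rho^L\le m\,e^{-(cn+2m+1)}<\gamma$. Use the construction of Theorem 1 with $n+L$ blocks, with $\boldsymbol r$ their product, and with $k=n$ and $\epsilon=1-\gamma$. Its size is polynomial because $c$ is a constant.

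An event on at most $n$ coordinates avoids at least $L$ blocks. Fix all coordinates outside $L$ such blocks. The bits $r_1,\dots,r_m$ are then independent, each with mean $\pm\rho^L$. So $\boldsymbol r$ is within total variation distance $m\rho^L/2$ of uniform. As $|f|\le1$, identity (3) holds under $\mathcal D_{\boldsymbol x,q}$ up to an additive error of at most $m\rho^L<\gamma$.

If $\mu\le0$ everywhere, every $n$-sparse explanation thus has error greater than $1-\gamma=\epsilon$. If $\mu(\boldsymbol a)>0$, take the vector (4). Given $\boldsymbol w\cdot\boldsymbol z=1$, we have $\boldsymbol u=\boldsymbol v$ exactly when the free member of each pair is flipped. This has probability $q^n$, and the common value is $\boldsymbol a$. The error is therefore less than $1-q^n2^{-m}+\gamma\le1-\gamma=\epsilon$. $\square$

## 6 CONCLUSIONS

The $\mathsf{NP}^{\mathsf{PP}}$-hardness of sparse linear explanations follows from E-MAJSAT by one reduction and one identity. An explanation can choose an assignment through its support, but it reads too few coordinates to bias the random variables, whatever its weights are.

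The construction needs models that represent formulas and long parities compactly. It says nothing about decision trees, for which subset explanations are already hard to compute [Arenas et al., 2022]. A natural next step is to look for an equally direct treatment of linear explanations for such models.

## A THE REDUCTION FROM SUBSET EXPLANATIONS

This appendix justifies the remark in Section 2 and is not used in our proofs. Koriche et al. [2025] map an instance $(f,\boldsymbol x,k,\epsilon)$ of the uniform subset problem to an SLE instance with

$$
f'(\boldsymbol z,\pm1)=\tfrac12|f(\boldsymbol z)-f(\boldsymbol x)|,\qquad \boldsymbol x'=(\boldsymbol x,1),\qquad k'=k+1,\qquad \epsilon'=\epsilon.
$$

The new distribution is uniform on the points whose last coordinate is $1$.

Take $d=5$, $\boldsymbol x=\boldsymbol 1$, $k=2$ and $\epsilon=\frac14$. Let $f(\boldsymbol z)=1$ if $z_1=z_2=-1$, and $f(\boldsymbol z)=z_3z_4z_5$ otherwise. After at most two coordinates are fixed to $1$, the sign $z_3z_4z_5$ is still uniform and independent of $(z_1,z_2)$. Moreover, $(z_1,z_2)\ne(-1,-1)$ with probability at least $\frac34$. Every subset of size at most $2$ thus has error at least $\frac38$, and the subset instance is negative.

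However, $\boldsymbol w=(1,-1,0,0,0,0)$ satisfies $\boldsymbol w\cdot\boldsymbol x'=0=f'(\boldsymbol x')$ and selects the event $z_1=z_2$. Its precision error is $\frac12\cdot0+\frac12\cdot\frac12=\frac14$, so the SLE instance is positive. Since $\boldsymbol w$ has only $k$ nonzero entries, the discrepancy does not come from the extra unit of budget. The example concerns only that reduction: the statement it was meant to establish is true, by Theorem 1.
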